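# THE CRITICAL LOAD FOR GLOBAL STABILITY OF A DISCRETE-TIME TRAFFIC NETWORK MODEL WITHOUT CAPACITY DROP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discrete-time traffic network model of Karafyllis and Papageorgiou, in which the supply of each component is its free space. Suppose that all components share, up to scale, a concave non-decreasing demand function $\varphi$, with flow capacity $C$. We prove that the uncongested equilibrium point is globally exponentially stable in every network of load at most $\lambda<1$ if and only if $\lambda\le\lambda_c:=\varphi(1-\varphi(1))/C$. For $\varphi(s)=rs$ the critical load is $1-r^2$, which vanishes at $r=1$. Above the critical load we construct networks with cycles that have a unique, locally exponentially stable equilibrium point, yet remain congested forever from an open set of initial conditions. The infimum, over networks and solutions, of the fraction of the external demand served in the long run is then exactly $\lambda_c/\lambda$.

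**Keywords:** discrete-time systems, traffic networks, global stability, periodic solutions, throughput.

## 1. Introduction

This work concerns the traffic network model of Karafyllis and Papageorgiou [7] and has three aims:

- to determine how far their conditions for Global Exponential Stability (GES) can be relaxed when there is no capacity drop and nothing is known about the topology;
- to construct networks that sustain congestion at every load beyond that limit;
- to find the exact loss of throughput in the worst case.

Theorem 3.1 of [7] derives GES of the uncongested equilibrium point from a trapping region and a bound on the spectral radius of a gain matrix (see also the later version [8]). Some such hypothesis is needed when the demand functions have a capacity drop, because congested equilibria may then appear [6,7].

Without capacity drop, one might expect it to be enough that the equilibrium flows are below capacity. This is true for freeways in the Cell Transmission Model [4]. It is also true for arbitrary networks in continuous time. Lovisari, Como, Rantzer and Savla [11] showed that the junction rule of [7], with increasing demand functions, gives a monotone system that is non-expansive in the $\ell_1$ norm, and they deduced global asymptotic stability (see also the survey [2]). The earlier examples known to us of gridlock or persistent oscillation without capacity drop use first-in-first-out junctions [5,11,12], which the model of [7] does not have.

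We show that the expectation is false for the discrete-time model, and we find the exact load at which it fails (Theorem 3.2). The threshold has a simple origin. A full component admits no vehicles, so one step of free discharge lowers its normalized density from $1$ to $1-\varphi(1)$. Its demand is then $\varphi(1-\varphi(1))$, which may be below capacity. In an isolated component this undershoot lasts for one step. The difficulty is to build a network, with constant inflows and no control, that holds its exit at this level almost all the time. For $\varphi(s)=s$ the construction works at arbitrarily low load. This recalls Bramson's examples for multiclass queues [1], although the mechanism is different.

Section 2 gives a stability criterion that is checked one component at a time, and a three-component example in which stability fails. The proof of the criterion is elementary. It is in the spirit of the $\ell_1$ arguments of [11] and of the separate estimates for positive and negative deviations in [9]. Section 3 states the main result. Section 4 contains the construction, which is the main contribution.

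**Notation.**

* $P'$ is the transpose of $P$, $I$ is the identity matrix and $|x|$ is the Euclidean norm.
* $x^+$ is the value of $x$ at the next time step.
* $\lceil y\rceil$ is the least integer not less than $y$.
* $1_{\mathcal P}$ equals $1$ if the statement $\mathcal P$ is true and $0$ otherwise.

## 2. A Stability Criterion for Arbitrary Topologies

The network of [7] has $n$ components. Component $i$ has storage capacity $a_i>0$, contains $x_i\in[0,a_i]$ vehicles and receives the attempted external inflow $v_i\ge0$. Its demand function satisfies $0\le f_i(d,x_i)\le x_i$, where $d\in D$ is a disturbance. The turning rates $p_{i,j}\ge0$ and exit rates $Q_i\ge0$ satisfy $p_{i,i}=0$ and $Q_i+\sum_jp_{i,j}=1$. The dynamics on $S=[0,a_1]\times\dots\times[0,a_n]$ are

$$x_i^+=x_i-\Big(Q_i+\sum_jp_{i,j}s_j\Big)f_i(d,x_i)+\min\big(a_i-x_i,\tilde F_i\big),\tag{2.1}$$

$$\tilde F_i=v_i+\sum_jp_{j,i}f_j(d,x_j),\qquad s_i=\min\Big(1,\frac{a_i-x_i}{\tilde F_i}\Big),\tag{2.2}$$

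with $s_i=1$ if $\tilde F_i=0$. In each step the network admits $\sum_is_iv_i$ vehicles and discharges $\sum_iQ_if_i(d,x_i)$ vehicles.

We always assume that $P=\{p_{i,j}\}$ satisfies $\det(I-P')\ne0$. Equivalently, from every component there is a path of at most $n-1$ links to a component with positive exit rate. The equilibrium flows are $f^*=(I-P')^{-1}v$, and they satisfy $\sum_iQ_if_i^*=\sum_iv_i$.

An equilibrium point $x^*$ is Robustly Globally Exponentially Stable (RGES) if there are $\Theta,\nu>0$ such that $|x(t)-x^*|\le\Theta e^{-\nu t}|x(0)-x^*|$ for all $t\ge0$, all $x(0)\in S$ and all disturbance sequences. In the absence of disturbances we say GES. We use the following assumption.

**(A)** *There exist $x^*\in S$ and $\mu\in(0,1]$ such that, for every $i$, we have $x_i^*+f_i^*<a_i$, and for every $(d,x_i)\in D\times[0,a_i]$ there is $r_i\in[\mu,1]$ with*

$$f_i(d,x_i)-f_i^*=r_i(x_i-x_i^*).\tag{2.3}$$

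The point $x^*$ is the uncongested equilibrium point.

**Theorem 2.1:** *Consider system (2.1) under assumption (A). Then $x^*$ is locally exponentially stable, and it is the only equilibrium point for each constant $d\in D$. If, in addition,*

$$x_i^*+f_i(d,x_i)\le a_i\quad\text{for all }(d,x_i)\in D\times[0,a_i],\ i=1,\dots,n,\tag{2.4}$$

*then $x^*$ is RGES.*

**Remark 2.2:** Assumption (H) of [7] requires $x_i^*+f_i^*\le a_i$. Condition (2.4) is the same inequality with the equilibrium demand replaced by the largest demand.

**Proof of Theorem 2.1:** Let $e=x-x^*$. Define the deficits $\xi_i=\max(0,-e_i)$, the surpluses $\zeta_i=\max(0,e_i)$, and their sums $U=\sum_i\xi_i$ and $V=\sum_i\zeta_i$. Let $\omega_i=a_i-x_i^*-f_i^*>0$. The outflow of component $i$ is at most $f_i(d,x_i)$, so (2.1) and (2.3) give

$$e_i^+\ge\min\Big(\omega_i-r_ie_i,\ (1-r_i)e_i+\sum_jp_{j,i}r_je_j\Big).\tag{2.5}$$

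Let $b=(I-P)^{-1}(1,\dots,1)'$ and $\bar b=\max_ib_i$. Then $b_i\ge1$, and every non-negative vector $y$ satisfies

$$\sum_ib_i\Big((1-r_i)y_i+\sum_jp_{j,i}r_jy_j\Big)=b'y-\sum_ir_iy_i\le(1-\mu/\bar b)\,b'y.\tag{2.6}$$

Near $x^*$ all $s_i$ equal $1$, and $e_i^+$ equals the second argument of the minimum in (2.5). Thus (2.6) with $y_i=|e_i|$ proves local exponential stability.

We next bound the surpluses in terms of the deficits. Conservation of vehicles gives $\sum_ie_i^+\le\sum_ie_i-\sum_iQ_ir_ie_i$, and hence

$$V(t+1)\le V(t)-\mu\sum_iQ_i\zeta_i(t)+U(t+1).\tag{2.7}$$

If $p_{i,j}>0$, then (2.5) for component $j$ and the bound $\zeta_i\le a_i$ give

$$\zeta_j(t+1)+\zeta_j(t)+U(t)\ge\min\big(\omega_j,\mu p_{i,j}\zeta_i(t)\big)\ge\min\big(\omega_j/a_i,\mu p_{i,j}\big)\zeta_i(t).$$

Applying this along a path from each component to an exit, we obtain a constant $c_1\ge1$ with

$$V(t)\le c_1\sum_{\tau=t}^{t+n-1}\Big(\sum_iQ_i\zeta_i(\tau)+U(\tau)\Big).$$

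Summation of (2.7) over $n$ steps now yields

$$V(t+n)\le(1-\mu/c_1)V(t)+2\sum_{\tau=t}^{t+n}U(\tau).\tag{2.8}$$

Suppose that (2.4) holds. Then the first argument in (2.5) is non-negative, so

$$\xi_i^+\le(1-r_i)\xi_i+\sum_jp_{j,i}r_j\xi_j.\tag{2.9}$$

By (2.6), $U(t)\le\bar b(1-\mu/\bar b)^tU(0)$. Since $U+V$ is the $\ell_1$ norm of $e$, inequalities (2.7) and (2.8) give RGES.

Finally, let $x$ be any equilibrium point, without assuming (2.4). If $\xi_i=0$, then (2.9) is trivial. If $\xi_i>0$, then the first argument in (2.5) is positive, and (2.9) holds again. Hence $U=0$ by (2.6) and $V=0$ by (2.8). $\lhd$

**Example 2.3:** Assumption (A) alone does not imply GES, even for linear demand functions. Take $n=3$ and

$$f_1(s)=f_2(s)=s,\qquad f_3(s)=s/2,\qquad a=(62,100,19),\qquad v=(0,6,0),$$

$$p_{1,2}=1,\qquad p_{2,1}=4/5,\qquad p_{2,3}=1/5,\qquad Q_3=1.$$

Then $f^*=(24,30,6)$, $x^*=(24,30,12)$, and (A) holds. Nevertheless, there is a solution of period 2:

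| $x$ | attempted inflows | actual inflows | outflows | $x^+$ |
|---|---|---|---|---|
| $(62,15,14)$ | $(12,68,3)$ | $(0,68,3)$ | $(62,3,7)$ | $(0,80,10)$ |
| $(0,80,10)$ | $(64,6,16)$ | $(62,6,9)$ | $(0,71,5)$ | $(62,15,14)$ |

Here the oscillation relies on the slope of $f_1$ being $1$, and no throughput is lost. The networks constructed below work for every slope, survive perturbations and do lose throughput. $\lhd$

## 3. The Critical Load

Let $\varphi:[0,1]\to[0,1]$ be concave and non-decreasing, with $\varphi(0)=0$ and $0<\varphi(s)\le s$ for $s>0$. Put $M=\varphi(1)$. Concavity implies that $\varphi$ is 1-Lipschitz and that $\varphi(s)\ge Ms$. The flow capacity

$$C:=\max_{s\in[0,1]}\min\big(\varphi(s),1-s\big)$$

is the unique solution of $\varphi(1-C)=C$, and $0<C\le\min(M,1/2)$.

**Definition 3.1:** *A $\varphi$-network is a disturbance-free system (2.1) with $f_i(x_i)=a_i\varphi(x_i/a_i)$ for all $i$. Its load is $\max_if_i^*/(Ca_i)$. The critical load of $\varphi$ is*

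$$\lambda_c:=\frac{\varphi(1-\varphi(1))}{C}\in[0,1].\tag{3.1}$$

Every $\varphi$-network of load less than $1$ satisfies (A). Indeed, choose $x_i^*=a_iu_i^*$ with $\varphi(u_i^*)=f_i^*/a_i<C$. Then $u_i^*<1-C$, so $x_i^*+f_i^*<a_i$. By concavity, every chord of $\varphi$ from $u_i^*$ has slope at least $(M-\varphi(u_i^*))/(1-u_i^*)>0$. In particular, $x^*$ is the only equilibrium point and is locally exponentially stable.

**Theorem 3.2:** *Let $\varphi$ be as above and let $\lambda\in(0,1)$.*

**(a)** *If $\lambda\le\lambda_c$, then $x^*$ is GES for every $\varphi$-network of load at most $\lambda$.*

**(b)** *If $\lambda>\lambda_c$, then every solution of every $\varphi$-network of load at most $\lambda$ satisfies*

$$\liminf_{t\to\infty}\sum_iQ_if_i(x_i(t))\ge\frac{\lambda_c}{\lambda}\sum_iv_i.\tag{3.2}$$

**(c)** *If $\lambda>\lambda_c$ and $0<\varepsilon<1-\lambda_c/\lambda$, then there exist a $\varphi$-network of load less than $\lambda$, with all $v_i>0$, and a set $\Omega\subset S$ with non-empty interior, such that every solution starting in $\Omega$ satisfies*

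$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_iQ_if_i(x_i(\tau))\le\Big(\frac{\lambda_c}{\lambda}+\varepsilon\Big)\sum_iv_i.\tag{3.3}$$

*None of these solutions converges to $x^*$, and at least one is periodic. These properties persist under all sufficiently small admissible changes of $a_i$, $v_i$, $p_{i,j}$ and $Q_i$.*

**Remark 3.3:**

- **(i)** For $\varphi(s)=rs$ with $0<r\le1$, we have $C=r/(1+r)$ and $\lambda_c=1-r^2$. For $r=1$, an arbitrarily lightly loaded network can therefore serve an arbitrarily small fraction of its demand.
- **(ii)** We have $\lambda_c=1$ if and only if $M=C$. Indeed, if $M>C$ and $\varphi(1-M)=\varphi(1-C)$, then concavity makes $\varphi$ constant on $[1-M,1]$, which gives the contradiction $M=C$. Thus stability of all networks below capacity holds exactly when the demand is cut off at the flow capacity, as it is in the Godunov schemes of [3,10].

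**Proof of Theorem 3.2(a),(b):** If the load is at most $\lambda_c$ and less than $1$, then $\varphi(u_i^*)\le\varphi(1-M)$. Chords from $u_i^*$ have positive slope, so $u_i^*\le1-M$. This is (2.4), and (a) follows from Theorem 2.1.

For (b), let $\theta=\lambda_c/\lambda$, and let $x^\theta$ be the uncongested equilibrium point for the inflows $\theta v$. By the previous paragraph, $x^\theta$ satisfies (2.4). Since $v\ge\theta v$, inequality (2.5) holds along solutions of the original network with $x^*,f^*$ replaced by $x^\theta,\theta f^*$. By (2.9) and (2.6), the deficits relative to $x^\theta$ tend to zero. Hence $\liminf_tf_i(x_i(t))\ge\theta f_i^*$ for every $i$, which gives (3.2). $\lhd$

Part (c) is proved in Section 4. It implies that the threshold is unchanged when all components are identical.

**Corollary 3.4:** *Let $\lambda$ and $\varepsilon$ be as in Theorem 3.2(c). There is a $\varphi$-network of load less than $\lambda$, with $a_i=1$, $v_i>0$ and $p_{i,j}\le1/2$ for all $i,j$, which has a periodic solution satisfying (3.3).*

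**Proof:** By the last assertion of Theorem 3.2(c), the $a_i$ may be taken rational. After multiplying $a$, $v$ and $x$ by a common factor, all $a_i$ are integers not less than $2$. Replace component $i$ by $a_i$ copies of capacity $1$. Give each copy the inflow $v_i/a_i$, the exit rate $Q_i$, and the turning rate $p_{i,j}/a_j$ to each copy of $j$. The load is unchanged. If $x(t)$ solves the original system, then assigning $x_i(t)/a_i$ to each copy of $i$ gives a solution of the new system with the same total outflow. $\lhd$

These networks satisfy assumption (H) of [7]. They also satisfy its side condition (3.18), namely $f_j^*+p_{i,j}(\max f_i-f_i^*)\le a_j$. So, for $\varphi$-networks of load at most $\lambda<1$, the gain matrix test can be omitted from Theorem 3.1 of [7] if and only if $\lambda\le\lambda_c$.

## 4. Networks with Persistent Congestion

The network that proves Theorem 3.2(c) has five parts.

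- A congested *ring* $R_0,\dots,R_{T-1}$ carries one large packet of free space, which moves upstream by one component per step and serves as a clock.
- An *amplifier* $A_1,\dots,A_N$ returns stray free space to the packet, so that the packet does not disperse.
- A *gate* $G$ is opened by the packet and stays open for most of each revolution.
- A *line* $B_1,\dots,B_T$ fills while the gate is closed. When the gate opens, all its densities drop to $1-M$ at once. The only exit is at $B_T$, which stays near this density until the gate closes.
- An *entrance* $E$ admits vehicles in proportion to the size of the packet, and so regulates that size.

The parts have very different capacities, measured by powers of a small parameter $\eta$. We analyze the system at $\eta=0$ and then use an averaging argument.

**Constants.** Put $q_c=\varphi(1-M)=\lambda_cC$. Since $\lambda_c<1$, we have $\varphi(1-C)=C<M$. Fix $\beta\in(0,C)$ with $\varphi(1-\beta)<M$. Choose $q\in(q_c,\lambda C)$ close to $\lambda C$, and then small $\gamma\in(0,1/2)$ and $\alpha\in(0,\gamma^2M/3]$, so that

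$$\kappa:=q_c+\gamma M<q,\qquad\frac{\kappa+2\alpha}{q}<\frac{\lambda_c}{\lambda}+\varepsilon,\qquad M_0:=\varphi\big(1-(1-2\gamma)\beta\big)<M.\tag{4.1}$$

Choose $W\ge2/C$ and $\rho>1$ with

$$M-\frac1{WC}\ge\rho^3M_0,\tag{4.2}$$

and put $c=\min\big(C,\varphi(1-\beta/C)\big)\in(0,1/2]$. Integers $K\ge2$ and $N\ge2$ will be chosen later, in this order, and $\eta$ will be chosen last. Set

$$T=K^2,\qquad L=T-K,\qquad\Lambda=W^N\rho^{-2(N-1)},\qquad\bar\eta=\eta^{N+T+3}.$$

Ring indices and all congruences are taken modulo $T$.

**The network.** The storage capacities are

$$a_{R_j}=1,\qquad a_{A_m}=\eta^m,\qquad a_G=\eta^{N+2},\qquad a_{B_m}=\eta^{N+2+m},\qquad a_E=\frac{\kappa T}{\beta}\bar\eta.$$

For now the only external inflow is $v_E=q\bar\eta$. The only non-zero exit rate is $Q_{B_T}=\eta$. The table lists the links, their turning rates and their weights $w_{i,j}:=p_{i,j}a_i/a_j$.

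| | link | turning rate | weight |
|---|---|---|---|
| 1 | $R_{j+1}\to R_j$ | $1-O(\eta)$ | $1-O(\eta)$ |
| 2 | $A_1\to R_0$ | $1-\eta^N$ | $O(\eta)$ |
| 3 | $A_m\to A_{m-1}$, $2\le m\le N$ | $1$ | $\eta$ |
| 4 | $R_{m+1}\to A_m$, $1\le m\le N$ | $W\eta^m$ | $W$ |
| 5 | $A_1\to R_1$ | $\eta^N$ | $\eta^{N+1}$ |
| 6 | $R_{N+2}\to A_N$ | $\Lambda\eta^{N+1}$ | $\Lambda\eta$ |
| 7 | $R_0\to G$ | $\beta a_G/(LM)$ | $\beta/(LM)$ |
| 8 | $G\to R_0$ and $E\to R_0$ | $1$ | $O(\eta)$ |
| 9 | $R_0\to B_1$ | $Wa_{B_1}$ | $W$ |
| 10 | $R_0\to B_m$, $2\le m\le T$ | $T^{-2}a_{B_m}$ | $T^{-2}$ |
| 11 | $B_{m-1}\to B_m$, $2\le m\le T$ | $\eta$ | $1$ |
| 12 | $B_m\to G$, $1\le m\le T$ | $1-\eta$ | $O(\eta)$ |

The rate in row 1 is $1$ minus the sum of the other rates leaving $R_{j+1}$. Every component has a path to $B_T$, so for small $\eta>0$ this is a $\varphi$-network.

**Lemma 4.1:** *If $T\ge\beta/\kappa$, then the load is less than $\lambda$ for all sufficiently small $\eta>0$.*

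**Proof:** The numbers $\ell_i=f_i^*/a_i\ge0$ satisfy $\ell_i=v_i/a_i+\sum_jw_{j,i}\ell_j$. The identity $\sum_iQ_if_i^*=\sum_iv_i$ gives $\ell_{B_T}=q$. Rows 9–11 give

$$W\ell_{R_0}=\ell_{B_1}\le\dots\le\ell_{B_T}=q.$$

By row 1, $\ell_{R_j}\ge(1-O(\eta))\ell_{R_{j+1}}$, so $\ell_{R_j}\le q/W+O(\eta)$ for every $j$. It follows that $\ell_{A_m}\le q+O(\eta)$, successively for $m=N,\dots,1$. Also $\ell_G\le q+O(\eta)$, because $\beta<M$, and $\ell_E=q\beta/(\kappa T)\le q$. Since $q<\lambda C$, the claim follows. $\lhd$

**The limit system.** Let $u_i=x_i/a_i$, $z_i=1-u_i$ and $g_i=\tilde F_i/a_i$. Then (2.1), (2.2) become

$$z_i^+=\max(0,z_i-g_i)+\Big(Q_i+\sum_jp_{i,j}s_j\Big)\varphi(u_i),\tag{4.3}$$

$$g_i=\frac{v_i}{a_i}+\sum_jw_{j,i}\varphi(u_j),\qquad s_i=\min(1,z_i/g_i).\tag{4.4}$$

The coefficients $p_{i,j}$, $w_{i,j}$, $Q_i$ and $v_i/a_i$ extend continuously to $\eta=0$. We call (4.3), (4.4) with $\eta=0$ the *limit system*. If all ring densities are positive, then all $g_i$ are positive, also at $\eta=0$. On this region the $s_i$ and the right-hand side of (4.3) are jointly continuous in $(\eta,z)$.

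Let $X$ be the compact set of all $z\in[0,1]^n$ with $z_{R_j}\le\beta$ for every $j$. For an initial state in $X$, write

$$h_j=z_{R_j}(0),\qquad\psi_j=\varphi(1-h_j)\in[C,M].$$

Since $\beta<C$, the limit system has $z_{R_j}<g_{R_j}=\varphi(u_{R_{j+1}})$ on $X$, and therefore $z_{R_{j+1}}^+=z_{R_j}$. So $X$ is invariant for the limit system, and

$$z_{R_j}(t)=h_{j-t},\qquad s_{R_j}(t)=\frac{h_{j-t}}{\psi_{j+1-t}}.\tag{4.5}$$

Uniform continuity and induction on $t$ give the following property.

**(P):** On every fixed finite time interval, the quantities $z_i(t)$, $g_i(t)$ and $s_i(t)$ converge to those of the limit system as $\eta\to0$, uniformly over initial states in $X$.

The admitted inflow and the outflow of the network are $\bar\eta J_{in}$ and $\bar\eta J_{out}$, where

$$J_{in}=qs_E,\qquad J_{out}=\varphi(u_{B_T}).$$

**Lemma 4.2:** *For every sufficiently large $K$ there exist an integer $k_0\ge1$ and $\delta_0>0$, independent of $N$, with the following property. Consider a solution of the limit system with $h_1,\dots,h_{T-1}\le\delta_0$ and $\sum_jh_j=y\beta$, where $y\in[1-\gamma,1]$. Let $k$ be a positive multiple of $k_0$. Then the averages of $J_{in}$ and $J_{out}$ over $t=0,\dots,kT-1$ satisfy*

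$$|\bar J_{in}-\kappa y|<\alpha,\qquad|\bar J_{out}-yq_c-(1-y)M|<\alpha.\tag{4.6}$$

*The initial values outside the ring are arbitrary.*

**Proof:** The amplifier does not appear in the limit equations of the other components, so $N$ plays no role. We first treat the case $h_0=y\beta$, $h_1=\dots=h_{T-1}=0$.

*The gate and the entrance.* By (4.5), $s_{R_0}(t)=y\beta/M$ for $t\equiv0$, and $s_{R_0}(t)=0$ otherwise. For $i\in\{G,E\}$ we have

$$z_i^+=\max(0,z_i-g_i)+s_{R_0}\varphi(1-z_i).$$

At times $t\not\equiv0$, $g_i$ has the constant value $\hat g_i$, where $\hat g_G=\beta/L$ and $\hat g_E=q\beta/(\kappa T)$. Since $L<T-1$ and $q>\kappa$, both values satisfy $(T-1)\hat g_i>\beta$ for large $K$. Moreover,

$$z_i(t+T)\le\max\big(0,\ z_i(t)+\beta-(T-1)\hat g_i\big)\quad\text{for }t\equiv0.$$

Hence, after a number of revolutions bounded independently of the initial state and of $y$, both $z_G$ and $z_E$ vanish at all multiples of $T$. Counting time from such a multiple, we obtain

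$$z_i(t)=\max\big(0,\ y\beta-(t-1)\hat g_i\big),\qquad t=1,\dots,T.$$

The sum of $\min(z_E,\hat g_E)$ over this revolution is $y\beta$, so the average of $J_{in}$ is exactly $\kappa y$. For the gate we get

$$s_G(t)=1\ \text{ for }1\le t\le yL,\qquad s_G(t)=0\ \text{ for }\lceil yL\rceil+1\le t\le T.\tag{4.7}$$

*The line.* Write $u_m,g_m$ for $u_{B_m},g_{B_m}$. The limit equations are

$$u_m^+=\min(1,u_m+g_m)-s_G\varphi(u_m),$$

with $g_1=W\psi_{-t}>1$ and $g_m=\varphi(u_{m-1})+T^{-2}\psi_{-t}$ for $m\ge2$. When $s_G=0$, the smallest density $\underline u=\min_mu_m$ satisfies

$$\underline u^+\ge\min\big(1,\ (1+M)\underline u+CT^{-2}\big).$$

For large $K$ we have $CK^{-4}(1+M)^{K-1}\ge1$, so $K$ steps with the gate closed fill the whole line. By (4.7), all $u_m(t)$ equal $1$ for $\lceil yL\rceil+K+1\le t\le T+1$. This range contains $T+1$, because $\lceil yL\rceil\le L$.

Consequently, in every later revolution $u_m(1)=1$ and $u_m(2)=1-M$ for all $m$. Take $K$ so large that $T\ge1/M$. We claim that, for $2\le t\le yL$,

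$$u_m(t)\ge1-M\ \text{ for all }m,\qquad u_m(t)\le1-M+(t-2)T^{-2}\ \text{ for }m\ge t-1.\tag{4.8}$$

While the gate is open,

$$u_m^+=\min\big(1-\varphi(u_m),\ u_m-\varphi(u_m)+g_m\big),$$

and both $\varphi(s)$ and $s-\varphi(s)$ are non-decreasing. If all densities are at least $1-M$, then $g_m\ge q_c$ and both arguments are at least $1-M$. If $m\ge2$ and $u_m,u_{m-1}\le\bar u\le1$, then $u_m^+\le\bar u+T^{-2}$. This proves (4.8) by induction.

Thus $q_c\le J_{out}(t)\le q_c+1/T$ for $2\le t\le yL$, and $J_{out}(t)=M$ for $\lceil yL\rceil+K+1\le t\le T$. These ranges contain $yT+O(K)$ and $(1-y)T+O(K)$ instants, respectively. At the other instants $0\le J_{out}\le1$. The average of $J_{out}$ over a revolution is therefore $yq_c+(1-y)M+O(1/K)$, uniformly in $y$.

*Choice of the constants.* Take $K$ so large that the last error is below $\alpha/3$. Next take $k_0$ so large that the initial transient and the end points change the averages over $k_0T$ steps by less than $\alpha/3$. These averages are uniformly continuous functions of the initial state in $X$. A state as in the lemma differs from one of the special form above by at most $T\delta_0$ in each coordinate. So (4.6) holds for $k=k_0$ if $\delta_0$ is small.

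The ring returns to its initial state every $T$ steps, and the other initial values were arbitrary. Hence (4.6) holds on each successive block of $k_0T$ steps, and so for every multiple $k$ of $k_0$. $\lhd$

Fix $K$, $k_0$ and $\delta_0$ as in Lemma 4.2, with $T\ge\beta/\kappa$. Fix $\delta>0$ with

$$\delta\le\min(\delta_0,\gamma\beta),\qquad M\le\rho(M-\delta),\tag{4.9}$$

and set $\delta_j=\delta(c^2/2)^j$ for $j=1,\dots,T-1$. Then $\sum_j\delta_j\le\delta$.

Let *layer $j$* consist of $R_j$ and all $A_m$ with $m\equiv j$. Define the free space of a layer and of the whole network by

$$H_j=\sum_{i\in\text{layer }j}a_iz_i,\qquad Y=\sum_{i=1}^na_iz_i.$$

At $\eta=0$ these reduce to $H_j=z_{R_j}$ and $Y=\sum_jz_{R_j}$. For $\eta\ge0$ define

$$\Omega_\eta=\big\{z\in[0,1]^n:\ H_j\le\delta_j\ \ (j=1,\dots,T-1),\quad(1-\gamma)\beta\le Y\le\beta\big\}\subset X.\tag{4.10}$$

In this set almost all the free space lies in layer $0$. The next lemma shows that the packet does not disperse.

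**Lemma 4.3:** *There exist $N\ge2$ and a positive multiple $k$ of $k_0$ with the following property. For $j=1,\dots,T-1$, the quotient*

$$\frac{H_j(kT)-H_j(0)}{k\eta^{N+1}}$$

*converges as $\eta\to0$, uniformly on $X$, to a continuous function $\Delta_j$ of the initial state. Moreover, $\Delta_j<0$ at every point of $\Omega_0$ with $h_j=\delta_j$.*

**Proof:** *Balance of free space.* Let $N$ and $k$ be arbitrary for the moment. In the limit system, $z_i\le\beta<C\le g_i$ for ring components and $g_i\ge WC\ge2$ for amplifier components. By (P), for small $\eta$ all these components satisfy $z_i(t)<g_i(t)$ for $0\le t\le kT$.

For such a component, the inflow equals its present free space, and its next free space equals its outflow. Hence $H_j(t)$ is the sum of the inflows of the components of layer $j$, and $H_{j+1}(t+1)$ is the sum of the outflows of the components of layer $j+1$.

Each link in rows 1–4 leads from a layer to the preceding layer. Its flow therefore does not contribute to $H_{j+1}(t+1)-H_j(t)$. The links in rows 7–10 carry flows of size $O(\eta^{N+2})$. The links in rows 5 and 6 carry the flows $\eta^{N+1}\sigma(t)$ and $\eta^{N+1}\pi(t)$, where

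$$\sigma=s_{R_1}\varphi(u_{A_1})\in[0,1],\qquad\pi=\Lambda s_{A_N}\varphi(u_{R_{N+2}})\in[0,\Lambda].$$

It follows that

$$H_{j+1}(t+1)-H_j(t)=\eta^{N+1}\Big((1_{j\equiv0}-1_{j\equiv1})\sigma(t)+(1_{j\equiv N+1}-1_{j\equiv N})\pi(t)+O(\eta)\Big).$$

Replace $j$ by $j+t$, sum over $t=0,\dots,kT-1$ and use (P). This gives the asserted convergence, with

$$\Delta_j=\sigma_{j+1}-\sigma_j+\pi_{j-1}-\pi_j.\tag{4.11}$$

Here $\sigma_j$ is the average of $\sigma(t)$ over the $k$ instants $t\equiv1-j$, and $\pi_j$ is the average of $\pi(t)$ over the $k$ instants $t\equiv N-j$. Both are computed in the limit system.

*Estimates in the limit system.* Write $A_0:=R_0$. For $m=1,\dots,N$,

$$z_{A_m}^+=s_{A_{m-1}}\varphi(u_{A_m}),\qquad s_{A_m}(t)=\frac{z_{A_m}(t)}{W\psi_{m+1-t}}.\tag{4.12}$$

Since $s_{R_0}\le\beta/C$ and $s_{A_m}\le1/(WC)$ for $m\ge1$, we have for $t\ge1$

$$c\le\varphi(u_{A_1}(t))\le1,\qquad M-\frac1{WC}\le\varphi(u_{A_m}(t))\le M\quad(m\ge2).\tag{4.13}$$

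By (4.5) and (4.13),

$$ch_j\le\sigma(t)\le h_j/c\qquad\text{for }t\ge1,\ t\equiv1-j.\tag{4.14}$$

Now let $t\ge N+1$ with $t\equiv N-j$, and put $t_m=t-N+m$. Then $s_{R_0}(t_0)=h_j/\psi_{j+1}$, and $\psi_{m+1-t_m}=\psi_{j+1}$ for every $m$. Iteration of (4.12) gives

$$\pi(t)=\rho^{-2(N-1)}h_j\,\frac{\psi_{j+2}\,\varphi(u_{A_1}(t_0))}{\psi_{j+1}^2}\prod_{m=2}^N\frac{\varphi(u_{A_m}(t_{m-1}))}{\psi_{j+1}}.\tag{4.15}$$

The fraction in front of the product lies in $[c^2,c^{-2}]$.

Let the initial state lie in $\Omega_0$. Then $h_0\ge(1-\gamma)\beta-\delta\ge(1-2\gamma)\beta$, so $\psi_0\le M_0$. Also $\psi_1,\dots,\psi_{T-1}\ge M-\delta$. By (4.2), (4.9) and (4.13), each factor of the product is at least $\rho^3$ if $j=T-1$, and at most $\rho$ if $0\le j\le T-2$. Hence

$$\pi(t)\ge c^2\rho^{N-1}h_{T-1}\ \text{ if }j=T-1,\qquad\pi(t)\le c^{-2}\rho^{1-N}\ \text{ if }0\le j\le T-2.\tag{4.16}$$

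*Signs.* The instants $t\le N$ affect the averages by $O(1/k)$, with a constant that depends on $N$ but not on the initial state. Suppose that $h_j=\delta_j$. If $1\le j\le T-2$, then $h_{j+1}/c\le c\delta_j/2$, and (4.11), (4.14), (4.16) give

$$\Delta_j\le-\frac{c\delta_j}2+c^{-2}\rho^{1-N}+O(1/k).$$

If $j=T-1$, then (4.11), (4.16) and the bound $\sigma\le1$ give

$$\Delta_{T-1}\le1+c^{-2}-c^2\rho^{N-1}\delta_{T-1}+O(1/k).$$

The constants $c$, $\rho$ and $\delta_j$ do not depend on $N$. Choose $N$ so that all these bounds are negative without the terms $O(1/k)$. Then choose a sufficiently large multiple $k$ of $k_0$. $\lhd$

**Proof of Theorem 3.2(c):** Fix $N$ and $k$ as in Lemma 4.3, and let $\Phi_\eta$ be the map $z(0)\mapsto z(kT)$. We claim that, for small $\eta>0$, every point of $\Phi_\eta(\Omega_\eta)$ satisfies the $T+1$ constraints on $H_j$ and $Y$ in (4.10) strictly.

Conservation of vehicles gives the exact identity

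$$Y(kT)-Y(0)=kT\bar\eta\,(\bar J_{out}-\bar J_{in}).\tag{4.17}$$

For the limit system with initial state in $\Omega_0$, Lemma 4.2 and the definition $\kappa=q_c+\gamma M$ give

$$\begin{aligned}\bar J_{out}-\bar J_{in}&<-\gamma M+2\alpha<0&&\text{if }Y=\beta,\\ \bar J_{out}-\bar J_{in}&>\gamma^2M-2\alpha>0&&\text{if }Y=(1-\gamma)\beta.\end{aligned}\tag{4.18}$$

Write any one of the $T+1$ constraints as $\chi_\eta(z)\le0$. The function $\chi_\eta(z)$ is jointly continuous in $(\eta,z)$. By Lemma 4.3, or by (4.17), (4.18) and (P),

$$\chi_\eta(\Phi_\eta(z))-\chi_\eta(z)=\tau_\eta\,\Xi_\eta(z),$$

where $\tau_\eta>0$ tends to $0$ and $\Xi_\eta$ converges uniformly on $X$ to a continuous function $\Xi_0$. This function is negative on $\Omega_0\cap\{\chi_0=0\}$.

Suppose that $\chi_\eta(\Phi_\eta(z^\eta))\ge0$ for some $z^\eta\in\Omega_\eta$, along a sequence $\eta\to0$. Then $\Xi_\eta(z^\eta)\ge0$ and $\chi_\eta(z^\eta)\to0$. Any limit point $z$ of the sequence lies in $\Omega_0$ and satisfies $\chi_0(z)=0$ and $\Xi_0(z)\ge0$. This contradiction proves the claim.

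The same compactness argument and (4.6) show that $\bar J_{in}<\kappa+2\alpha$ on $\Omega_\eta$ for small $\eta$. By (4.1) and Lemma 4.1, we can therefore fix $\eta>0$ such that, with $\Omega:=\Omega_\eta$:

1. the load is less than $\lambda$;
2. every solution starting in $\Omega$ satisfies the $T+1$ constraints strictly at time $kT$;
3. every such solution admits fewer than $kT(\lambda_c/\lambda+\varepsilon)\sum_iv_i$ vehicles in its first $kT$ steps.

The set $\Omega$ is compact and convex. It has non-empty interior: take $z_{R_0}=(1-\gamma/2)\beta$ and all other coordinates small and positive.

The actual flows $s_jp_{i,j}f_i$ and $s_jv_j$ depend continuously on the state and on the parameters. This holds even where $\tilde F_j=0$, because they are bounded by $\tilde F_j$. Hence properties 1–3 persist under small changes of the parameters, with $\Omega$ kept fixed in the coordinates $z$. In particular, all $v_i$ can be made positive.

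By property 2, property 3 applies to every successive block of $kT$ steps. The cumulative outflow differs from the cumulative admitted inflow by at most $\sum_ia_i$, so (3.3) follows. A solution converging to $x^*$ would have average outflow $\sum_iv_i$, which (3.3) excludes. Finally, the $kT$-step map is continuous and sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, which gives a periodic solution. $\lhd$

## 5. Concluding Remarks

For the model of [7] with a common concave non-decreasing demand function, the number $\lambda_c=\varphi(1-\varphi(1))/C$ answers two questions. It is the exact limit of the loads below capacity at which GES holds for every topology. Above that limit it gives the exact worst-case throughput.

The loss of stability is an effect of the discrete time step, and we make no claim that it occurs in real traffic. It can be removed from the model by replacing $\varphi$ with $\min(\varphi,C)$. This changes neither the flow capacity nor the uncongested equilibrium point, and it gives GES at every load less than $1$.

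The networks of Section 4 are large and contain cycles. They have very unequal capacities or, in Corollary 3.4, very many links. The present results do not determine the critical load:

- for acyclic networks;
- for networks with a prescribed number of components;
- for supply functions $w(a_i-x_i)$ with a fixed $w<1$, for which the ring no longer carries a packet without dispersion.
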